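# A short proof of the Hager–Gowda error estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solution/multiplier pair of a nonlinear program at which the problem functions are twice differentiable and the second-order sufficient condition holds. Hager and Gowda showed that near such a pair, the error in an approximate solution and its multipliers is at most a constant times the violation of the first-order conditions. We prove this using one convergent subsequence and first-order expansions. No result about polyhedral multifunctions, linear inequalities, or finitely generated cones is invoked.

**Key words.** error estimation – degenerate optimization – second-order sufficient condition – noncritical multipliers

## 1. Introduction

We give an elementary proof of the main theorem of Hager and Gowda [5, Theorem 1]. It concerns the problem

$$\text{minimize}\quad f(z)\quad\text{subject to}\quad g(z)\le 0,\quad h(z)=0,\quad z\in\mathbf R^n,\tag{1}$$

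with $g:\mathbf R^n\to\mathbf R^l$ and $h:\mathbf R^n\to\mathbf R^m$. Suppose that the functions are twice differentiable at a solution and that the second-order sufficient condition holds for one associated multiplier. The theorem bounds the error at points near this pair by a constant times the violation of the first-order conditions. Strict complementarity is not assumed. Neither is a constraint qualification, in contrast to the earlier estimates of Facchinei, Fischer, and Kanzow [1] and of Wright [13]. For later developments and applications to Newton-type methods, see [3, 4, 14].

The proof in [5] begins with a local uniqueness result for linearly constrained problems. It combines this with Robinson's theorem on polyhedral multifunctions [11] to obtain stability of a quadratic program, and transfers that stability to (1). The multipliers are then estimated with Hoffman's bound [6].

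The shortest earlier proof known to us, and the closest to ours, comes from the theory of noncritical multipliers of Izmailov and Solodov [8], [9, Chapter 1]; see [7] and [10, Theorem 4.1] for extensions. There one argues by contradiction and divides by the error in $z$. The resulting difference quotients of the multipliers may be unbounded. One therefore fixes a complementarity pattern along a subsequence and uses the closedness of a finitely generated cone to produce a limiting multiplier direction. The second-order condition excludes the limit, and a separate argument based on Hoffman's bound handles the multipliers.

Our proof needs neither the patterns, nor the closedness theorem, nor Hoffman's bound. We divide by the total error and obtain a limiting direction $(w,d)$. Multiplying the stationarity equation by the *limit* $w$ removes the multiplier term exactly, however large it is, and this gives $w=0$. If $d\ne0$, then half a step along $d$ from the nearest exact multiplier gives a nearer one.

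The individual devices are familiar. Normalized sequences appear in [12], [5, Proposition 1], and the works just cited. Multiplication by a critical direction is the usual way to see that the second-order condition implies noncriticality [2]. The half step is a form of the fact that tangent directions to a polyhedron are feasible. What we add is their arrangement into one short argument that needs no outside result. Being a compactness argument, it gives no numerical value for the constant.

Section 2 contains this argument. Section 3 deduces the theorem, along with its versions for affine constraints and for noncritical multipliers. We finish with a brief proof that the estimate is tight.

## 2. Stability of the first-order conditions

Write $c=(g,h)$, $\Lambda=(\lambda,\mu)$, and $\mathcal L(z,\Lambda)=f(z)+\Lambda^{\mathsf T}c(z)$. Norms are Euclidean, and $\nabla_z\mathcal L$ is a column vector. The first-order conditions for (1), perturbed by $y=(q,r,s)$, are

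$$\nabla_z\mathcal L(z,\Lambda)+q=0,\qquad g(z)+r\le0,\quad \lambda\ge0,\quad \lambda^{\mathsf T}(g(z)+r)=0,\qquad h(z)+s=0.\tag{2}$$

This is the inclusion $T(z,\Lambda)+y\in F(\Lambda)$ of [5].

**Standing assumption.** The pair $(z^*,\Lambda^*)$ solves (2) for $y=0$. The functions $f$, $g$, and $h$ are twice differentiable at $z^*$; that is, their first derivatives exist near $z^*$ and are differentiable at $z^*$.

Put $A=\nabla c(z^*)$ and $Q=\nabla_z^2\mathcal L(z^*,\Lambda^*)$. An index $i\le l$ is *active* if $g_i(z^*)=0$ and *inactive* otherwise. The multipliers associated with $z^*$ form the closed convex set

$$\mathcal M=\{\Lambda:\ A^{\mathsf T}\Lambda=A^{\mathsf T}\Lambda^*,\quad \lambda\ge0,\quad \lambda_i=0\text{ for inactive }i\}.$$

If $\hat\Lambda$ is the point of $\mathcal M$ nearest to $\Lambda$, the error in $(z,\Lambda)$ is

$$E(z,\Lambda)=\|z-z^*\|+\|\Lambda-\hat\Lambda\|.$$

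The critical cone $\mathcal C$ consists of the vectors $w$ such that

$$(Aw)_i=0\ \text{ for } i>l,\qquad (Aw)_i\le0\ \text{ for active } i,\qquad \Lambda_i^*(Aw)_i=0\ \text{ for all } i.\tag{3}$$

The second-order sufficient condition is

$$w^{\mathsf T}Qw>0\quad\text{for every nonzero } w\in\mathcal C.\tag{4}$$

It is stated in [5] in the equivalent form $w^{\mathsf T}Qw\ge\alpha\|w\|^2$ on $\mathcal C$, with $\alpha>0$.

**Lemma 1.** *If (4) holds, then there are a neighborhood $\mathcal N$ of $(z^*,\Lambda^*)$ and a constant $\gamma$ such that $E(z,\Lambda)\le\gamma\|y\|$ whenever $(z,\Lambda)\in\mathcal N$ and $y$ satisfy (2).*

*Proof.* Otherwise there are solutions $(z^k,\Lambda^k)\to(z^*,\Lambda^*)$ of (2), with perturbations $y^k$, such that $t_k:=E(z^k,\Lambda^k)>k\|y^k\|$. Then $y^k\to0$ and $y^k=o(t_k)$, where $o(t_k)$ denotes a term whose quotient by $t_k$ tends to zero. Along a subsequence,

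$$z^k-z^*=t_kw+o(t_k),\qquad \Lambda^k-\hat\Lambda^k=t_kd+o(t_k),\qquad \|w\|+\|d\|=1.\tag{5}$$

The perturbed constraint values $u^k=c(z^k)+(r^k,s^k)$ converge to $c(z^*)$, and

$$u^k=c(z^*)+t_kAw+o(t_k).\tag{6}$$

The first equation in (2) reads

$$-q^k=\nabla_z\mathcal L(z^k,\Lambda^*)+A^{\mathsf T}(\Lambda^k-\Lambda^*)+(\nabla c(z^k)-A)^{\mathsf T}(\Lambda^k-\Lambda^*).\tag{7}$$

On the right, the first term is $t_kQw+o(t_k)$ and the last is $O(t_k)\|\Lambda^k-\Lambda^*\|=o(t_k)$. Hence

$$A^{\mathsf T}(\Lambda^k-\Lambda^*)=-t_kQw+o(t_k).\tag{8}$$

*Step 1: $w=0$.* Since $u_i^k=0$ for $i>l$ and $u_i^k\le0$ for $i\le l$, (6) gives the first two conditions in (3). If $i$ is inactive or $(Aw)_i\ne0$, then $u_i^k\neq0$ for large $k$. But $\Lambda_i^ku_i^k=0$ by (2). So for large $k$,

$$\Lambda_i^k=0\quad\text{whenever $i$ is inactive or }(Aw)_i\ne0.\tag{9}$$

Letting $k\to\infty$ gives the last condition in (3). Thus $w\in\mathcal C$, and $(\Lambda^k-\Lambda^*)^{\mathsf T}Aw=0$ for large $k$. Multiplying (8) by $w^{\mathsf T}/t_k$ yields $w^{\mathsf T}Qw=0$, and so $w=0$ by (4).

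*Step 2: a nearer multiplier.* Now $\|d\|=1$. Since $A^{\mathsf T}\Lambda^*=A^{\mathsf T}\hat\Lambda^k$, (5) and (8) give $A^{\mathsf T}d=-Qw=0$. Consider

$$\tilde\Lambda^k:=\hat\Lambda^k+\tfrac12t_kd=\Lambda^k-\tfrac12t_kd+o(t_k).$$

Let $i\le l$. If $d_i\ge0$, the first expression shows that $\tilde\Lambda_i^k\ge0$. If $d_i<0$, the second shows the same for large $k$. If $i$ is inactive, then $\hat\Lambda_i^k=0$ and, by (9), $d_i=0$; hence $\tilde\Lambda^k_i=0$. Therefore $\tilde\Lambda^k\in\mathcal M$ for large $k$. However,

$$\|\Lambda^k-\tilde\Lambda^k\|=\tfrac12t_k+o(t_k)\qquad\text{while}\qquad\|\Lambda^k-\hat\Lambda^k\|=t_k+o(t_k),$$

which contradicts the choice of $\hat\Lambda^k$ as the nearest point. □

## 3. Error estimates

The main theorem of [5] follows at once. The restriction $\|y\|\le\delta$ made there is not needed.

**Theorem 1.** *If (4) holds, then there are a neighborhood $\mathcal N$ of $(z^*,\Lambda^*)$ and a constant $\gamma$ with the following property. If $(\bar z,\bar\Lambda)\in\mathcal N$ solves (2) for a perturbation $y$, then for every $(z,\Lambda)$,*

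$$\|z-z^*\|+\|\Lambda-\hat\Lambda\|\le\|z-\bar z\|+\|\Lambda-\bar\Lambda\|+\gamma\|y\|.\tag{10}$$

*Proof.* The triangle inequality gives $E(z,\Lambda)\le\|z-\bar z\|+\|\Lambda-\bar\Lambda\|+E(\bar z,\bar\Lambda)$. Apply Lemma 1 to the last term. □

For affine constraints, the multiplier need not be close to $\Lambda^*$. The next statement contains Corollary 1 and Theorem 2 of [5]. The latter assumes that $Q$ is positive definite on the whole null space of $\nabla h(z^*)$, which implies (4).

**Corollary 1.** *Suppose that (4) holds and that $g$ and $h$ are affine. Then there are a neighborhood $\mathcal N_1$ of $z^*$ and constants $\gamma,\delta>0$ with the following property. If $(\bar z,\bar\Lambda)$ solves (2) for a perturbation $y$ and $\bar z\in\mathcal N_1$, then*

(a) *(10) holds for every $(z,\Lambda)$, provided that $\|y\|\le\delta$;*

(b) *$\|z-z^*\|\le\|z-\bar z\|+\gamma\|y\|$ for every $z$, whatever the size of $y$.*

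*Proof.* By the triangle inequality, it suffices to treat $(z,\Lambda)=(\bar z,\bar\Lambda)$. If (a) fails, there are solutions of (2) with $z^k\to z^*$, $y^k\to0$, and $t_k>k\|y^k\|$. We repeat the proof of Lemma 1. Apart from giving $y^k\to0$, the convergence of $\Lambda^k$ was used there only twice.

First, it controlled the last term of (7), which is now zero. Second, it gave the last condition in (3). To recover this condition, note that (7) now implies $A^{\mathsf T}(\Lambda^k-\Lambda^*)\to0$, while $(\Lambda^k)^{\mathsf T}Aw=0$ for large $k$ by (9). Hence $\sum_i\Lambda_i^*(Aw)_i=0$. Every term is nonpositive by the first two conditions in (3), so every term vanishes. This proves (a).

For (b), shrink $\mathcal N_1$ to lie in the unit ball about $z^*$, and increase $\gamma$ so that $\gamma\delta\ge1$. If $\|y\|\le\delta$, use (a). Otherwise $\|\bar z-z^*\|\le1\le\gamma\|y\|$. □

The argument also gives the stronger known result [7–9] in which (4) is replaced by noncriticality. Call $i$ *weakly active* if it is active and $\lambda_i^*=0$. The multiplier $\Lambda^*$ is *noncritical* if there is no pair $(w,\eta)$ with $0\ne w\in\mathcal C$ such that

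$$Qw+A^{\mathsf T}\eta=0,\qquad \eta_i=0\ \text{ for inactive } i,\qquad \eta_i\ge0\ \text{ and }\ \eta_i(Aw)_i=0\ \text{ for weakly active } i.\tag{11}$$

**Corollary 2.** *Lemma 1 and Theorem 1 remain true if (4) is replaced by the assumption that $\Lambda^*$ is noncritical.*

*Proof.* Condition (4) was used only to pass from $w\in\mathcal C$ and $w^{\mathsf T}Qw=0$ to $w=0$. The identity $A^{\mathsf T}d=-Qw$ and the componentwise properties of $\tilde\Lambda^k$ in Step 2 do not depend on it. Fix a large $k$ and put $\eta=2(\tilde\Lambda^k-\Lambda^*)/t_k$. Then $A^{\mathsf T}\eta=A^{\mathsf T}d=-Qw$. Also, $\eta_i=0$ for inactive $i$ and $\eta_i\ge0$ for weakly active $i$. The products $\eta_i(Aw)_i$ are therefore nonpositive, and their sum is $-w^{\mathsf T}Qw=0$, so each is zero. Thus (11) holds, and noncriticality gives $w=0$. □

## 4. An application

Given $(z,\Lambda)$, Hager and Gowda apply Theorem 1 with $\bar z=z$ and $\bar\Lambda=(\bar\lambda,\mu)$, where

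$$\bar\lambda_i=\begin{cases}0&\text{if }\lambda_i<-g_i(z)\text{ or }\lambda_i<0,\\ \lambda_i&\text{otherwise,}\end{cases}\qquad r_i=\begin{cases}-g_i(z)&\text{if }\bar\lambda_i>0\text{ or }g_i(z)>0,\\ 0&\text{otherwise.}\end{cases}$$

With $q=-\nabla_z\mathcal L(z,\bar\Lambda)$ and $s=-h(z)$, the pair $(z,\bar\Lambda)$ solves (2) for $y=(q,r,s)$. Their Theorem 3 shows that the resulting estimate

$$e=\|\lambda-\bar\lambda\|+\|y\|$$

is tight. We obtain this by comparing $e$ with the standard residual

$$\rho=\|\nabla_z\mathcal L(z,\Lambda)\|+\|h(z)\|+\|v\|,\qquad v_i=\min\{\lambda_i,-g_i(z)\}.$$

**Theorem 2.** *There is a constant $\beta$ such that $e\le\beta\rho$ and $\rho\le\beta E(z,\Lambda)$ for all $(z,\Lambda)$ near $(z^*,\Lambda^*)$. If (4) holds, then $\beta$ and the neighborhood can be chosen so that $E(z,\Lambda)\le\beta e$ as well.*

*Proof.* We allow $\beta$ to increase from one inequality to the next. If $\lambda_i-\bar\lambda_i\ne0$, then it equals $\lambda_i$, and either $v_i=\lambda_i$ or $v_i\le\lambda_i<0$. If $r_i\ne0$, then it equals $-g_i(z)$, and either $v_i=r_i$ or $v_i\le r_i<0$. Hence $\|\lambda-\bar\lambda\|\le\|v\|$ and $\|r\|\le\|v\|$. Since $\nabla g$ is bounded near $z^*$, we also have $\|q\|\le\|\nabla_z\mathcal L(z,\Lambda)\|+\beta\|v\|$. This gives $e\le\beta\rho$.

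The three vectors in $\rho$ vanish at $(z^*,\hat\Lambda)$. The functions $c$, $\nabla c$, and $\nabla f$ differ from their values at $z^*$ by $O(\|z-z^*\|)$, the multiplier $\Lambda$ is bounded, and the minimum is a Lipschitz function of its arguments. This gives $\rho\le\beta E(z,\Lambda)$.

In particular, $\bar\Lambda\to\Lambda^*$ as $(z,\Lambda)\to(z^*,\Lambda^*)$. So if (4) holds, Theorem 1 applies at $(z,\bar\Lambda)$ and yields $E(z,\Lambda)\le\max\{1,\gamma\}\,e$. □
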